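# Approximating the Probability of Unambiguous Büchi Properties in Time Almost Linear in the Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unambiguous Büchi automata (UBAs) allow Markov chains to be checked against LTL without determinization. The known algorithms solve a linear system over the product exactly. This system is not stochastic, and rounding its entries can change the answer completely. We give a Las Vegas algorithm that takes a finite Markov chain of bit size $N$ with rational probabilities and a UBA with $q$ states. For every state, it computes both the acceptance and the rejection probability up to *relative* error $\varepsilon$. Its expected time is $N^{1+o(1)}(q+\log(1/\varepsilon))^{O(1)}$, counting arithmetic operations inside a known linear solver and bit operations elsewhere. No assumption on mixing times or condition numbers is needed. For an LTL formula $\varphi$, the factor depending on the property is $2^{O(|\varphi|)}$. The algorithm uses Diophantine approximation to discover which rounding errors are harmless, and a local sandpile procedure to decide where to compute.

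## 1 Introduction

A basic task of probabilistic model checking is to determine the probability that a discrete-time Markov chain (DTMC) satisfies an $\omega$-regular property. Unambiguous Büchi automata are well suited to this task. LTL translates to them with a single-exponential blowup, and their acceptance probabilities are computable in polynomial time [3]. Baier, Chau, Drobitko, Jantsch and Klüppelholz [2] use the underlying linear system to find minimal witnessing subsystems.

Usually the chain is much larger than the automaton, so the dependence on the chain matters most. For a chain with $n$ states, the bound of Kiefer and Widdershoven [12] contains the term $(nq)^\kappa$, where $\kappa\ge2$ is the exponent of matrix multiplication.

There are structural obstacles to replacing this exact computation by a fast numerical one. The product of a chain with a UBA is not stochastic. The answer depends on whether its components have spectral radius $1$ or $1-2^{-\Theta(n)}$, and on the ratios between such tiny deficits. Moreover, no run of the automaton represents rejection. A small failure probability is therefore available only as the difference of two nearly equal numbers.

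We show that both acceptance and rejection probabilities can nevertheless be approximated with relative error in time almost linear in the chain and polynomial in the automaton. Proofs are given in the appendices.

**Contributions.**

- For finite DTMCs with rational probabilities, we approximate the probabilities of a UBA property and of its complement in expected time $N^{1+o(1)}(q+\log(1/\varepsilon))^{O(1)}$, in the cost model of Section 2 (Theorem 1).
- For directed chains of quasi-polynomial lifetime, we find a stopping rule that spreads a distribution over volume $k$ in time $kN^{o(1)}$, apart from reading the distribution (Section 4).
- We compute expected products of 0/1 matrices along a chain with an error that only reweights the products that actually occur (Sections 5 and 6). The matrices must form a monoid, which may be exponentially large and is never enumerated.
- We reduce Büchi acceptance to such an expectation, using exact model checking only on instances of size polynomial in $q$ (Section 7).

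**Related work.** *Model checking against UBAs* is studied in [3, 12]. Those algorithms return exact values, whereas ours returns approximations. The classical LTL algorithm of [6] is single-exponential in the formula and solves linear systems over refinements of the chain.

*Fast solvers* for directed Laplacians [5] and M-matrices [1] give normwise error bounds. Their running time depends on the logarithm of a condition number, which can be linear in $n$ for chains like those of [11]. We call the solver of [1] only on systems where this logarithm is small.

*Entrywise approximation* is considered by Ghadiri and Yang [10]. Their bound for row diagonally dominant systems with $m$ nonzeros is $mn^{1+o(1)}$, up to logarithms of the numerical parameters. Farfan, Ghadiri and Yang [7] obtain almost-linear time in the symmetric case. We adopt their idea of a decreasing threshold. However, UBA products are not diagonally dominant, and entrywise accuracy is too weak for them (Example 1).

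*Further ingredients* have precedents. Our use of lattice reduction [13] to preserve small integer relations follows Frank and Tardos [8]. Section 4 builds on the divisible sandpile [14] and on exit frequencies of stopping rules [16]. A related diffusion problem on undirected graphs is solved in [4]. The rounds of Section 6 are modelled on parallel algorithms for branchings [15].

## 2 Preliminaries

**Notation.** Logarithms have base 2. We write $x\approx_\delta y$ if $e^{-\delta}y\le x\le e^\delta y$ entrywise. The Frobenius norm of a matrix $X$ is $\|X\|$.

**Markov chain.** A DTMC $(S,P)$ has a finite state set and a rational, possibly sub-stochastic, transition matrix. Runs that die violate every property, as for the subsystems of [2]. Its *size* $N$ is the length of the list of states and nonzero transitions, with fractions in binary. Let $\deg(v)$ be one plus the number of successors of $v$, and let $\operatorname{vol}(X)=\sum_{v\in X}\deg(v)$. The *lifetime* of $P$ is the largest row sum of $\sum_{t\ge0}P^t$.

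**Unambiguous automaton.** A Büchi automaton $\mathcal A$ over $S$ has a set $Q$ of $q$ states, an initial state $\bar p$, accepting states, and a transition matrix $M_s\in\{0,1\}^{Q\times Q}$ for each $s\in S$. It is a UBA if every word has at most one accepting run.

We remove states that are unreachable or accept no word. Then every state is unambiguous, and each finite word $w$ labels at most one run between two given states. Hence the ordinary matrix product $M_w$ along $w$ has entries in $\{0,1\}$.

The acceptance probability $\Pr_s(\mathcal A)$ is exactly computable in polynomial time [3]. Only in the analysis, we use equivalent deterministic Rabin automata with $2^{O(q\log q)}$ states [17].

**Known tools.** We rely on three further results.

**Lemma 1 ([1, Theorem 2]).** *Let $A\ge0$ have spectral radius below $1$, and at most $s$ rows and nonzero entries. Let $\chi$ bound the $1$- and $\infty$-norms of $(I-A)^{-1}$. Given $b$ and $\zeta$, a vector $x$ with $\|b-(I-A)x\|_2\le\zeta\|b\|_2$ can be found in expected time $s^{1+o(1)}\log^{O(1)}(\chi/\zeta)$.*

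The guarantee in [1] is probabilistic. The version above follows by rounding the result, checking its residual, and repeating on failure.

**Lemma 2 ([13, Proposition 1.39]).** *Given $x\in\mathbb Q^j$ and a rational $0<\zeta<1$, one can find in polynomial time $z\in\mathbb Z^j$ and an integer $1\le k\le2^{j^2}\zeta^{-j}$ with $\|kx-z\|_\infty\le\zeta$.*

**Lemma 3 (see [9, Ch. 6, §3]).** *Let two stochastic chains have the same $t$ transient states, all other states being absorbing. If their transition probabilities agree up to $\approx_\delta$, their absorption probabilities agree up to $\approx_{2t\delta}$.*

Indeed, the forest formula of [9] expresses an absorption probability as a ratio of polynomials of degree $t$ with nonnegative coefficients.

**Cost model.** Inside the solver of Lemma 1 we count arithmetic operations. Everywhere else we count bit operations on a random-access machine. In every call to the solver, the entry lengths and $\log(\chi/\zeta)$ are polynomial in $q$, $\log N$ and $\log(1/\varepsilon)$.

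## 3 Overview

**Theorem 1.** *There is a Las Vegas algorithm that, given a DTMC of size $N$, a UBA $\mathcal A$ with $q$ states and $0<\varepsilon<1/2$, returns for every state $s$ floating-point numbers*
$$a_s\approx_\varepsilon\Pr\nolimits_s(\mathcal A),\qquad r_s\approx_\varepsilon1-\Pr\nolimits_s(\mathcal A).$$
*In the cost model of Section 2, its expected time is $N^{1+o(1)}(q+\log(1/\varepsilon))^{O(1)}$.*

Probabilities $0$ and $1$ are thus recognized exactly. The translation from LTL to UBAs (see [3]) gives the following.

**Corollary 1.** *For an LTL formula $\varphi$, the same guarantees hold in expected time $N^{1+o(1)}2^{O(|\varphi|)}\log^{O(1)}(1/\varepsilon)$.*

*Remark 1.* Theorem 1 also tests a given subsystem against a query $\bigwedge_i\mathbb P_{\ge\lambda_i}(\varphi_i)$ as in [2], using one run per objective. The test accepts only witnesses, and it accepts whenever each probability is at least $(1+\varepsilon)\lambda_i$.

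**Labelled chains.** Fix a monoid $\mathfrak M$ of $d\times d$ matrices under ordinary multiplication, all with entries in $\{0,1\}$ and top-left entry $1$. Thus $|\mathfrak M|\le2^{d^2}$.

A measure $\omega$ on $\mathfrak M$ has *mean* $\langle\omega\rangle=\sum_M\omega(M)M$. Its *mass* $|\omega|$ is the top-left entry of the mean. Convolution is written $\omega*\omega'$, and it multiplies means.

**Definition 1 (Labelled chain).** A *labelled chain* assigns a measure $\omega_{uv}$ to each pair of states so that $P(u,v)=|\omega_{uv}|$ is sub-stochastic. It is *absorbing* if a sink $\bot$ is reached almost surely from every state. In that case the *outcome* $o_v$ is the law of the product of the labels on a run from $v$ to $\bot$.

**Definition 2 (Image).** A *$\delta$-image* of $\omega$ is a matrix that equals $\langle\omega'\rangle$ exactly for some $\omega'\approx_\delta\omega$.

The algorithm stores images and never sees the measures. An image determines, with relative error $\delta$, the expectation of every linear functional that is nonnegative on the support of $\omega$.

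*Example 1.* An automaton that guesses the letter it will read next has
$$M_a=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad M_b=\begin{pmatrix}0&0\\1&1\end{pmatrix}.$$
Add a failure letter $c$ with $M_c=0$. Draw the letters with probabilities $(1-\gamma)/3$, $2(1-\gamma)/3$ and $\gamma$. The row sums of the expected matrix are about $2/3$ and $4/3$, and $\gamma$ appears as one minus a column sum. Entrywise errors above $\gamma$ destroy this information. For the labels $\operatorname{diag}(1,M_s)$, an image retains it, since mass minus column sum is $\approx_\delta\gamma$.

In general, the relations to be preserved vary with the state and the order of magnitude, and they are not known in advance. The algorithm has three steps.

**Step 1:** The acceptance condition is replaced by a rarely taken transition to a sink. This gives an absorbing labelled chain (Section 7).

**Step 2:** In $O(\log N)$ rounds, long stays in traps are replaced by shortcuts. Outcomes are preserved, the chain stays sparse, and its lifetime becomes quasi-polynomial (Section 6).

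**Step 3:** Images are computed for chains of such lifetime (Sections 4 and 5). This procedure also supplies the shortcuts of Step 2.

**Conventions.** In Sections 4–6, chains have volume $N^{O(1)}$. A chain is *fast* if its lifetime is at most a known $K\ge2$ with $\log K=O(\log^2N)$. We assume a known $E$ such that all nonzero weights $\omega(M)$ lie in $[2^{-E},2^E]$. We write
$$O^*(t)=t\cdot N^{o(1)}(d+\log(E/\delta))^{O(1)}.$$
Exact numbers are stored as sums of signed powers of two, called *digits*. A number or matrix is *short* if this representation has $O^*(1)$ bits.

## 4 Spreading Probability Mass

Let $P$ be fast, and let $\mu\ge0$ be a row vector. Suppose that $u\ge0$ and $\sigma=\mu+uP-u\ge0$.

Consider a walk started from $\mu$ that, at each arrival at $v$, continues with probability $c(v)=u(v)/(u(v)+\sigma(v))$ and stops otherwise. We put $c(v)=0$ if $u(v)=0$. The vector $u+\sigma$ solves the equations for the expected numbers of arrivals, so the walk stops with distribution $\sigma$. We call $c$ the *stopping rule* of $u$.

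**Proposition 1 (Spreading).** *Let $P$ be fast, let $P$ and $\mu\ge0$ have short entries, and let $1\le k\le(Nd)^{O(1)}$. In expected time $O^*(|\operatorname{supp}\mu|+k)$ one can find $u\ge0$ with $\operatorname{vol}(\operatorname{supp}u)\le kN^{o(1)}$ and*
$$0\le\mu+uP-u\le\|\mu\|_1\deg/k.$$

Let $T=2^{\lceil\sqrt{\log N}\rceil}$. For $\|\mu\|_1\le1$ and $k$ a power of $T$, the following procedure achieves the bound $\deg/k$.

> **Spread$(\mu,k)$.** If $k=1$, return $0$. Set $\sigma=\mu$ and $X=\emptyset$. While $\|\sigma\|_1>1/(4k)$, let $s$ be the power of two with $s/2<\|\sigma\|_1\le s$, and do:
>
> 1. Move $\sigma$ along the chain until it leaves $X$.
> 2. Move the result by $u'=s\cdot\text{Spread}(\sigma/s,k/T)$.
> 3. Deposit as much of $\sigma$ as possible, where $v$ has total capacity $\deg(v)/(2k)$.
> 4. Add $\operatorname{supp}u'$ and all full states to $X$.
>
> Return the sum of the expected departure counts of all moves.

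Mass that is not deposited lands on full states, and line 2 ensures that it lands on many of them. If this keeps happening, their expected exit times from $X$ grow geometrically. These times are at most $K$, which limits the loop to $O(T\log K\log N)$ iterations.

## 5 Images for Fast Chains

Consider a fast labelled chain with state set $V$, $n$ states and volume $m$, together with source measures $\beta_v$. The *path measure* of $v$ is
$$\psi_v=\sum_{v_0\dots v_t,\ v_t=v}\beta_{v_0}*\omega_{v_0v_1}*\dots*\omega_{v_{t-1}v_t}.$$

**Proposition 2.** *Suppose that $nK2^{d^2}\delta\le1/100$. From short $\delta$-images of the transitions and sources of a fast labelled chain, one can compute $O(nK2^{d^2}\delta)$-images of all $\psi_v$ in expected time $O^*(m)$. The outputs are short, with a length bound independent of the number of input digits.*

We describe the algorithm for exactly known short means $A_{uv}=\langle\omega_{uv}\rangle$ and $b(v)=\langle\beta_v\rangle$. Appendix B removes this assumption.

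A *family* $x$ assigns a $d\times d$ matrix to each state. Its norms $\|x\|_1$ and $\|x\|_\infty$ are the sum and the maximum of the $\|x(v)\|$. Put $(xA)(v)=\sum_ux(u)A_{uv}$ and $xG=\sum_txA^t$. The means of the path measures are $Y=bG$.

For $c\in[0,1]^V$, let $w$ solve $w(v)=c(v)(x+wA)(v)$, and put $\operatorname{stop}_c(x)=x+wA-w$. Finally, fix a power of two $\Lambda$ whose logarithm is a sufficiently large constant multiple of $d^6+\log(mK/\delta)$.

**Harmless errors.** A *flat* is a linear subspace spanned by 0/1 matrices. We can round into a flat without knowing it.

**Lemma 4 (Snapping).** *Given a rational matrix $X$ and a power of two $\sigma$, one can compute a dyadic multiple $\operatorname{snap}(X,\sigma)$ of an integer matrix such that*

1. *$\|\operatorname{snap}(X,\sigma)-X\|\le\Lambda\sigma$, and*
2. *$\operatorname{snap}(X,\sigma)$ lies in every flat at distance at most $\sigma$ from $X$.*

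*Apart from shifting exponents, the time is polynomial in $d$ and the bit size of $X/\sigma$.*

For the analysis, define
$$Z(v)=\Big\{\sum_M\xi_MM:\ |\xi_M|\le\psi_v(M)\Big\},\qquad F_\tau(v)=\operatorname{span}\{M:\psi_v(M)\ge\tau\}.$$
We write $x\in tZ$ if $x(v)\in tZ(v)$ for all $v$. A family in $Y+\Lambda^{-1}Z$ consists of $2/\Lambda$-images of the path measures.

**Lemma 5.**

1. *If $x\in Z$, then $xA$, $xG$ and $\operatorname{stop}_c(x)$ lie in $\Lambda Z$. For every $x$, both $\|xA\|_\infty$ and $\|xG\|_\infty$ are at most $\Lambda\|x\|_\infty$.*
2. *Every element of $Z(v)$ is within distance $\Lambda\tau$ of $Z(v)\cap F_\tau(v)$.*
3. *Every $X\in F_\tau(v)$ lies in $(\Lambda\|X\|/\tau)Z(v)$.*

By the last item, an error inside $F_\tau(v)$ is harmless once it is much smaller than $\tau$. The algorithm learns such directions one at a time.

**The algorithm.** We maintain a family $y$, initially zero, and its exact residual $r=b+yA-y$. Each state has a subspace $U(v)$, initially zero, and at most one *pending* direction with a numerical tag.

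Let $x^\perp(v)$ be the orthogonal projection of $x(v)$ onto $U(v)^\perp$. At threshold $\theta$, let $\operatorname{clean}(x)$ be $x^\perp$ with all matrices of norm below $\theta/\Lambda^6$ set to zero. Put $\Gamma=\Lambda^{14\log\Lambda+8}$ and $E'=E(n2^{d^2}+1)$. We repeat the following *phase*.

> 1. **Threshold.** Choose a power of two $\theta$, at most its previous value, with $\theta/4\le\|r^\perp\|_\infty\le\theta$. While some pending direction has tag at least $\Lambda^8\theta$, move it into its space $U(v)$ and update $\theta$. Return $y$ as soon as $r^\perp=0$ or $\theta\le2^{-E'}/\Lambda^8$.
> 2. **Explore.** Set $x=\operatorname{clean}(r)$ and $\Delta=0$. While $x\ne0$, try $k=1,2,4,\dots$ as follows. Obtain a stopping rule $c$ from Proposition 1 for $\mu(v)=\|x(v)\|$. Compute $\operatorname{stop}_c(x)=x+wA-w$ and $x'=\operatorname{clean}(\operatorname{stop}_c(x))$. At the first $k$ with $\|x'\|_1\le\|x\|_1/2$, set $x=x'$ and add $w$ to $\Delta$.
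> 3. **Learn.** A state is *active* if some cleaned family of this phase, accepted or not, has a nonzero value $X$ there. Each active state without a pending direction receives the direction $\operatorname{snap}(X,\theta/\Lambda^8)$ with tag $\theta/(2\Lambda^9\Gamma)$.
> 4. **Commit.** Add $\operatorname{snap}(\Delta(v),4\theta/\Lambda^3)$ to $y(v)$ at every state touched by $\Delta$, and update $r$.

If a value of $k$ fails, the residual has survived on a set of volume $\Omega(k/d)$. Every state of that set is learning a direction. A state can learn at most $d^2$ directions, and this pays for the exploration.

## 6 Images for Arbitrary Absorbing Chains

We first deal with one trap, represented by a loop that is left with probability $p$.

**Lemma 6 (Loops).** *Let $|\alpha|=1-p$ with $p\ge2^{-O(N)}$. Given a short $\delta$-image of $\alpha$ and a short number $\approx_\delta p$, one can compute a short $O(N4^{d^2}\delta)$-image of $\sum_{t\ge0}\alpha^{*t}$ in expected time $O^*(1+\log(1/p))$, provided that $N4^{d^2}\delta$ is below a small constant.*

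For a general chain, we maintain a set of *roots* that is reached quickly from everywhere. Initially all states are roots. The *basin* of a root consists of states from which it is very likely to be the first root reached.

In each round, a constant fraction of the roots have their transitions replaced by shortcuts to the exits of their basins, and they cease to be roots. Disjointness of basins bounds both the number of shortcuts and the total cost of Lemma 6.

**Theorem 2.** *Consider an absorbing labelled chain with at most $N$ transitions and $\sum_{v\ne\bot}\log(1/p_v)\le N$, where $p_v$ is the least positive transition probability of $v$. Let $0<\delta<1/2$. There is a constant $C$ such that, from short $\delta_0$-images of the transitions with*
$$\log(1/\delta_0)=\log(1/\delta)+C(d^2+\log^2N)\log N,$$
*one can compute short $\delta$-images of all outcomes in expected time $O^*(N)$.*

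## 7 Model Checking via UBAs

We make the DTMC stochastic by adding a trap state whose automaton matrix is zero.

For a nonempty word $w$, split $M_w=M_w^0+M_w^1$, where $M_w^1$ records the runs that take a transition from an accepting state. Call $(1,M_w^0,M_w^1)$ the *profile* of $w$. Profiles determine whether an infinite concatenation of words is accepted. For a distribution $\omega$ on profiles, let $\operatorname{val}_\omega(p)$ be the probability that a sequence of independent samples is accepted from $p$.

**Lemma 7.** *If two distributions on profiles of a UBA have the same mean, they have the same vector $\operatorname{val}$.*

In each bottom strongly connected component (BSCC) $C$ of the DTMC, choose a state $s_C$. Let $\Omega_C$ be the set of profiles of first-return loops at $s_C$, and let $\Omega_C^0\subseteq\Omega_C$ be a basis of its span. Let $z_C$ be the value vector of the uniform distribution on $\Omega_C^0$. Since $|\Omega_C^0|\le2q^2+1$, this vector is computable in time polynomial in $q$.

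For an infinite word, its *acceptance vector* $h\in\{0,1\}^Q$ indicates the states that accept it. With $d=q+2$, put
$$L_s=\begin{pmatrix}1&0&0\\0&M_s&0\\0&0&0\end{pmatrix},\qquad J_h=\begin{pmatrix}1&0&0\\0&0&h\\0&0&0\end{pmatrix}.$$
By unambiguity, $M_sh$ is again an acceptance vector, so these matrices generate a monoid of 0/1 matrices.

We label every transition from $s$ by $L_s$. At $s_C$, we scale the existing transitions by $1-\lambda_C$ and add a transition to $\bot$ with probability $\lambda_C$. Its label is $J_h$, where $h$ is the acceptance vector of a uniformly random sequence over $\Omega_C^0$. Only the mean $z_C$ of $h$ has to be known.

**Proposition 3.** *One can choose powers of two $\lambda_C$ with $\sum_C\log(1/\lambda_C)\le N(q+\log(1/\varepsilon))^{O(1)}$ such that the following holds. If $t_s$ is the probability that the outcome from $s$ has a $1$ in row $\bar p$ of its last column, then*
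$$t_s\approx_\varepsilon\Pr\nolimits_s(\mathcal A),\qquad1-t_s\approx_\varepsilon1-\Pr\nolimits_s(\mathcal A).$$
*The construction stays within the time bound of Theorem 1.*

Both $t_s$ and $1-t_s$ are expectations of nonnegative linear functionals. Theorem 2 therefore gives Theorem 1.

## 8 Conclusion

The acceptance and rejection probabilities of a UBA on a finite DTMC can be approximated with relative error in time almost linear in the chain and polynomial in the automaton. The required linear relations can be recovered from numerical data, and the work of recovering them can be kept local.

The result is asymptotic. The polynomial in $q$ has high degree, and the algorithm has not been implemented. It does not decide equality with a threshold strictly between $0$ and $1$. Two natural next questions are whether its output has an equally cheap independent certificate in the sense of [2], and how far the dependence on $q$ can be lowered.

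## A Supplementary Material for Section 4

**Proof of Proposition 1.** After scaling $\mu$ by a power of two and multiplying $k$ by four, it suffices to achieve $\deg/k$ for $\|\mu\|_1\le1$. If $k$ exceeds the total volume, one execution of line 1 with $X$ containing all states suffices. Otherwise we round $k$ up to $T^h$, where $h=O(\sqrt{\log N})$.

*Rounding.* We arrange that numerical errors only delete mass. Let $n$ be the number of states. In line 1, use Lemma 1 to solve $w=\sigma-\zeta\mathbf1+wP$ on $X$ with residual at most $\zeta$ in every entry. Then replace negative entries of $w$ by zero, and put $w=0$ outside $X$.

Now $\sigma+wP-w\ge0$, and $w$ is within $2\zeta nK$ in the $1$-norm of the exact departure counts. We delete the mass $O(\zeta nK)$ that remains on $X$. After lines 1 and 2, we round $\sigma$ down to multiples of $\zeta$.

By the iteration bound below, a power of two $\zeta=(NKk)^{-O(1)}$ makes the total deleted mass at most $1/(4k)$. The vector $\mu+uP-u$ is the sum of the deposited, remaining and deleted mass. At termination it therefore lies between $0$ and $\deg/k$.

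*Number of iterations.* Consider $t+1$ consecutive iterations with the same $s$, after all of which $\|\sigma\|_1>s/2$. Let $\sigma_i$ and $X_i$, for $0\le i\le t$, be the values at their ends. The recursive guarantee gives $\sigma_i\le sT\deg/k$. Moreover, $\sigma_i$ is supported on full states. These belong to $X_i$, and all full states together have volume at most $2k$.

Let $g_i(v)$ be the expected number of steps that a walk from $v$ spends in $X_i$ before it leaves or dies. This is nondecreasing in $i$ and lies in $[1,K]$ on $X_i$.

By the stopping-rule interpretation, all moves can be realized by a single walk. Let $x_i$ be its position after iteration $i$, or $\dagger$ if it has died, been deleted or been deposited. Then $x_i$ has sub-distribution $\sigma_i$ on the states. Put $g_i(\dagger)=0$.

A walk that survives from $x_i$ to $x_{i+1}$ first leaves $X_i$, and it departs only from states of $X_{i+1}$. The strong Markov property gives
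$$g_{i+1}(x_i)\ge g_i(x_i)+\mathbb E[g_{i+1}(x_{i+1})\mid x_i].$$
By Jensen's inequality, for $x_i\neq\dagger$,
$$\log\frac{g_{i+1}(x_i)}{g_i(x_i)}\ge\mathbb E\left[\log\left(1+\frac{g_{i+1}(x_{i+1})}{g_i(x_i)}\right)\,\middle|\,x_i\right].\tag{1}$$

We integrate (1) against $\sigma_i$ and sum over $i<t$. On the left, the logarithms telescope at each full state. The total is at most $(sT/k)\cdot2k\log K$.

On the right, all terms are nonnegative. Since $\log(1+z)\ge1+\frac12\log z$, a walk with $x_t\ne\dagger$ contributes at least
$$t+\tfrac12\log\frac{g_t(x_t)}{g_0(x_0)}\ge t-\tfrac12\log K.$$
Such walks have mass above $s/2$, so $t\le5T\log K$. There are $O(\log k)$ values of $s$. Hence the loop has at most $R$ iterations, for some $R$ with $T\le R=O(T\log^3N)$.

*Cost.* Let $v_j$ bound the volume of $X$ in a call with parameter $T^j$. Then $v_0=0$ and $v_j\le Rv_{j-1}+2T^j$, so $v_j\le2jR^j$. There are at most $R^{h-j}$ such calls, each with $R$ iterations of cost $O^*(v_j)$.

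In addition, the input of a call is passed down through at most $h$ nested first iterations. Except for the original $\mu$, its support is bounded by the volume already charged to the iteration that produced it. Since $R^h=T^h(\log N)^{O(h)}=T^hN^{o(1)}$ and $T=N^{o(1)}$, both claimed bounds follow. ∎

## B Supplementary Material for Section 5

### B.1 Harmless Errors

**Proof of Lemma 4.** Regard matrices as vectors of dimension $j=d^2$, and put $H=j!$. By Cramer's rule, every flat is the common kernel of integer vectors $a$ with $\|a\|_1\le H$.

Put $k_0=2^{j^2}(4H)^j$ and $s=4Hk_0\sigma$, so that $s\le\Lambda\sigma$. Lemma 2 gives an integer matrix $z$ and $1\le k\le k_0$ with $\|kX/s-z\|_\infty\le1/(4H)$.

If a flat is within distance $\sigma$ of $X$, each of its defining vectors satisfies
$$|a\cdot z|\le kH\sigma/s+1/4\le1/2.$$
Thus $a\cdot z=0$, and $z$ lies in the flat. Also $\|(s/k)z-X\|\le s/2$. We replace $s/k$ by a dyadic approximation that changes the matrix by at most $s/2$. ∎

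**Proof of Lemma 5.** Consider the chain on $V\times\mathfrak M$ that multiplies its second component by the label of each transition. Let $\widehat P$ be its transition matrix and $\widehat G=\sum_t\widehat P^t$. Then $\psi=\beta\widehat G$.

Decomposing paths at their first visit to $j$ gives $\widehat G(i,j)\widehat G(j,l)\le\widehat G(j,j)\widehat G(i,l)$. Since $\widehat G(j,j)\le K$, summation over $j$ yields
$$\widehat G^2\le n|\mathfrak M|K\,\widehat G.\tag{2}$$

A family in $Z$ is the mean of a signed measure $\xi$ with $|\xi|\le\psi$ pointwise. Each of the three operations multiplies $\xi$ by a matrix between $0$ and $\widehat G$. By (2), the result is bounded in absolute value by $\beta\widehat G^2\le\Lambda\psi$. The norm bounds follow from $\|XM\|\le d\|X\|$ for $M\in\mathfrak M$ and from $ndK\le\Lambda$. This proves item 1.

For item 2, omit the terms with $\psi_v(M)<\tau$. Their total norm is at most $d|\mathfrak M|\tau$.

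For item 3, expand $X$ in a basis of matrices of weight at least $\tau$. By Cramer's rule, each coefficient has absolute value at most $(d^2)!\,\|X\|$. ∎

### B.2 Proof of Proposition 2

*Inexact input.* Multiply the given images by a short number in $[e^{-2\delta},e^{-\delta}]$. They become exact means of measures lying between $1-3\delta$ times and once the original ones. The resulting chain is fast. Marking its matrices with primes, we have
$$0\le\widehat G-\widehat G'=\widehat G(\widehat P-\widehat P')\widehat G'\le3\delta\widehat G^2.$$
By (2), path measures change by relative error $O(nK|\mathfrak M|\delta)$. After increasing $E$ by one, we may thus assume exact means.

*Numerical conventions.* Only $y$, $r$ and the learned directions are stored exactly. Once the stopping rules and the discarded states are fixed, the families of the exploration are exact linear images of $r^\perp$. The analysis refers to these exact families.

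We compute them to additive accuracy $\theta/\Lambda^{10}$. There will be at most $7\log\Lambda$ accepted moves, each amplifying errors by $\Lambda^{O(1)}$, so $O(\log^2\Lambda)$ bits suffice. The system for $w$ is a nonnegative system on $\operatorname{supp}c\times\{1,\dots,d\}$ with $d$ right-hand sides. Its inverse has norms at most $ndK$, so Lemma 1 applies.

Norms are evaluated with the following tolerances:

- Cleaning discards only matrices of norm at most $\theta/\Lambda^6$, and keeps only matrices of norm at least $\theta/(2\Lambda^6)$.
- We use $\|x(v)\|\le\mu(v)\le2\|x(v)\|$.
- Accepted moves satisfy $\|x'\|_1\le\|x\|_1/2$, and rejected moves satisfy $\|x'\|_1\ge\|x\|_1/4$.

*Invariants.* Put $e=r-r^\perp$. We show by induction that at each threshold $\theta$:

- **(I1)** $y(v)\in F_{\theta/\Lambda^4}(v)$.
- **(I2)** $U(v)\subseteq F_{\Lambda^8\theta}(v)$. A pending direction with tag $\tau$ lies in $F_\tau(v)\setminus U(v)$.
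- **(I3)** $e\in2\Lambda^{-3}Z$.

They hold initially, and decreasing $\theta$ preserves them. Moving a pending direction into $U(v)$ preserves (I2). For (I3), we show below that each change of $e(v)$ lies in $\Lambda^{-4}Z(v)$ and that there are at most $2\Lambda$ changes.

*The residual.* We have $y=Y-eG-r^\perp G$, where $Y-eG\in2Z$ and $\|r^\perp G\|_\infty\le\Lambda\theta$. Put $\tau=\theta/\Lambda^4$.

By Lemma 5(2), $y(v)$ is within $2\Lambda\theta$ of an element of $2Z(v)\cap F_\tau(v)$. By (I1), the difference also lies in $F_\tau(v)$. Lemma 5(3) gives $y\in3\Lambda^6Z$. Since $b\in Z$, Lemma 5(1) yields
$$r^\perp=b+yA-y-e\in\Lambda^8Z.\tag{3}$$

*Exploration.* The product along any path has operator norm at most $d$. Hence the rule from Proposition 1 gives
$$\|\operatorname{stop}_c(x)(v)\|\le2d\|x\|_1\deg(v)/k.$$
If the move is rejected, summing over the support of $x'$ shows that
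$$\operatorname{vol}(\operatorname{supp}x')\ge k/(8d).\tag{4}$$
So some $k\le16dm$ is accepted. Initially $\|x\|_1\le n\theta$, and every nonzero cleaned family has norm at least $\theta/(2\Lambda^6)$. There are thus at most $7\log\Lambda$ accepted moves.

Each projection after a move subtracts an element of $U(v)$ of norm at most $dn\theta$. By (I2) and Lemma 5(3), this element lies in $Z(v)$. A move followed by cleaning therefore maps $tZ$ into $\Lambda^2tZ$ for the families that occur. Together with (3), this shows that every cleaned family lies in $\Gamma Z$.

Each accepted move has $\|w\|_1\le dK\|x\|_1$, so $\|\Delta\|_\infty\le\Lambda\theta$. The moves telescope, and $(r+\Delta A-\Delta)^\perp$ is the sum of the discarded matrices. Thus
$$\|(r+\Delta A-\Delta)^\perp\|_\infty\le\theta/\Lambda^5.\tag{5}$$

*Learning.* Let $X$ be the value used at an active state, and let $\tau_0=\theta/(2\Lambda^9\Gamma)$ be the tag. Since $X\in\Gamma Z(v)$, its distance from $F_{\tau_0}(v)$ is at most $\theta/(2\Lambda^8)$.

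Snapping its computed approximation therefore gives an element of $F_{\tau_0}(v)$ within $2\theta/\Lambda^7$ of $X$. As $X\perp U(v)$ and $\|X\|\ge\theta/(2\Lambda^6)$, this element lies outside $U(v)$. Hence (I2) is preserved.

*Committing.* We have $y+\Delta=Y-(r+\Delta A-\Delta)G$. The projection of $\Delta A-\Delta$ onto the spaces $U(v)$ has norm at most $2\Lambda^2\theta$, so it lies in $\Lambda^{-4}Z$ by (I2).

With (I3) and (5), it follows that $(y+\Delta)(v)$ is within $\tau$ of $2Z(v)$. By (I1) and Lemma 5(2), the computed $\Delta(v)$ is within $4\Lambda\tau=4\theta/\Lambda^3$ of $F_\tau(v)$. The snapped increment $\Delta'(v)$ thus belongs to $F_\tau(v)$, which preserves (I1).

Moreover, $\|\Delta'-\Delta\|_\infty\le5\theta/\Lambda^2$. By (5), the new residual satisfies
$$\|r^\perp\|_\infty\le\theta/\Lambda^5+5(\Lambda+1)\theta/\Lambda^2\le\theta/8.$$
Consequently the threshold at least halves in every phase.

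A commit changes $e(v)$ by an element of $U(v)$ of norm at most $\Lambda^3\theta$. Enlarging $U(v)$ changes it by an element of the enlarged space of norm at most $\theta$. Both changes lie in $\Lambda^{-4}Z(v)$.

*Number of phases.* A direction stays pending for $O(\log(\Lambda\Gamma))=O(\log^2\Lambda)$ phases and then increases $\dim U(v)$. Every active state has a pending direction at the end of its phase. Hence each state is active in $O(d^2\log^2\Lambda)$ phases.

Every phase has an active state, so there are $O(nd^2\log^2\Lambda)\le\Lambda$ phases. Each $U(v)$ is enlarged at most $d^2$ times. These bounds hold for every initial part of the execution, which completes the induction for (I3).

*Output.* Every nonzero weight of $\psi_v$ is at least $2^{-E'}$, by a simple path in $V\times\mathfrak M$. If the algorithm stops at $\theta\le2^{-E'}/\Lambda^8$, then (3) gives $r^\perp(v)\in F_{2^{-E'}}(v)$, and Lemma 5(3) gives $r^\perp\in\Lambda^{-7}Z$.

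With either stopping condition, $r\in3\Lambda^{-3}Z$. Therefore $y=Y-rG\in Y+\Lambda^{-1}Z$.

*Cost.* By (4), each $k$ tried in a phase is at most $16d$ times the volume of its active states. By Proposition 1, the phase costs $O^*(1)$ times that volume, provided that the exact residual can be maintained efficiently.

Each learned direction is a multiple of an integer matrix with $O(\log\Lambda)$-bit entries. The projector onto $U(v)^\perp$ thus has bit size polynomial in $d$ and $\log\Lambda$. We store $r(v)$, and $r^\perp(v)$ multiplied by the projector's denominator. The latter is recomputed from scratch at most $d^2$ times.

The digits of each entry are kept in a search tree. Equal exponents are merged on insertion. We also merge the two leading digits while they have adjacent exponents and opposite signs. Each merge reduces the number of digits, so an insertion takes amortized constantly many tree operations. The leading digit then determines the magnitude within a factor of two, and further digits give any required precision. Priority queues on norms and tags avoid scanning inactive states.

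Summing over the phases gives $O^*(m)$.

Finally, we shorten each output by running the algorithm on a single state without transitions, with source mean $y(v)$. This costs $O^*(1)$ per input digit and adds relative error $2/\Lambda$. It takes $O(d^2\log^2\Lambda)$ phases, each contributing $O(\log\Lambda)$ digits per entry. The stopping threshold bounds the exponents. ∎

## C Supplementary Material for Section 6

### C.1 Loops

**Proof of Lemma 6.** For a distribution $\pi$ on $\mathfrak M$, define
$$\operatorname{Geo}_a(\pi)=\sum_{t\ge1}a(1-a)^{t-1}\pi^{*t}.$$
Then $\operatorname{Geo}_a\circ\operatorname{Geo}_{a'}=\operatorname{Geo}_{aa'}$. The weights of $\operatorname{Geo}_a(\pi)$ are absorption probabilities of a chain with $2|\mathfrak M|$ transient states, which alternately multiplies by a sample and tosses a coin. For distributions $\pi,\pi'$ and every $a$, Lemma 3 gives
$$\pi\approx_\eta\pi'\quad\Longrightarrow\quad\operatorname{Geo}_a(\pi)\approx_{4|\mathfrak M|\eta}\operatorname{Geo}_a(\pi').\tag{6}$$

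Choose $j\ge0$ with $1\le2^jp\le4$. Put
$$c=\frac1{2^jp+|\alpha|},\qquad\pi_0=2^jpc\sum_{t\ge0}(c\alpha)^{*t}.$$
As a power series in $\alpha$, we have $1/\pi_0-1=(1-p-\alpha)/(2^jp)$. Applying $\operatorname{Geo}_a$ divides this expression by $a$. Hence $\operatorname{Geo}_{2^{-j}}(\pi_0)=p\sum_t\alpha^{*t}$.

Both $\pi_0$ and $\operatorname{Geo}_{1/2}(\pi)$ are path measures of one-state chains with loop mass at most $1/2$. Using Proposition 2, we compute an image of $\pi_0$ and then apply $\operatorname{Geo}_{1/2}$ a total of $j$ times.

After each step, we regard the output as the mean of some measure and continue with the normalization of that measure. A $\delta$-image of the normalization is obtained by scaling. Each step introduces relative error $O(2^{d^2}\delta)$. By (6), its effect after all remaining exact steps is $O(4^{d^2}\delta)$. Telescoping over the $j+1=O(N)$ steps and dividing by $p$ gives the error bound.

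The intermediate distributions are within constant factors of $\operatorname{Geo}_{2^{-i}}(\pi_0)$. If $w$ is the least nonzero weight of $\pi_0$, the nonzero weights of these ideal distributions are at least $2^{-i}(w/2)^{|\mathfrak M|}$. Thus all exponents remain short. ∎

### C.2 Proof of Theorem 2

Let $V$ be the set of the $n$ states other than $\bot$. Put $\ell=\lceil\log(n+1)\rceil$ and $\gamma=1/(40\ell^2)$.

We construct exact labelled chains $\mathcal C_i$, of which we store images, and sets $V=R_0\supseteq R_1\supseteq\cdots$. Here $\mathcal C_0$ is the input, and the roots of round $i$ are $R_i\cup\{\bot\}$. Let $K_i$ bound the expected time to reach a root in $\mathcal C_i$, with $K_0=1$. Let $h(v,\rho)$ be the probability that $\rho$ is the first root visited from $v$, counting time zero.

*Basins.* Give the roots distinct $\ell$-bit codes. For each bit and all states, approximate within $\gamma$ the probability that this bit of the first root is $1$. This takes $\ell$ calls to Lemma 1 on the non-root states.

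For $\rho\in R_i$, put $v$ in $D_\rho$ if all its estimates are within $2\gamma$ of the code of $\rho$. By a union bound,
$$v\in D_\rho\Rightarrow h(v,\rho)\ge1-3\ell\gamma,\qquad v\notin D_\rho\Rightarrow h(v,\rho)<1-\gamma.\tag{7}$$
The basins are disjoint, and $\rho$ is the only root in $D_\rho$.

*Shortcuts.* Start at $\rho$, and stop on returning to $\rho$ or leaving $D_\rho$. Let $\alpha$ be the measure of the label product on returning, and let $\beta_w$ be its measure on leaving to $w$. These are path measures in a chain of volume $O(\operatorname{vol}(D_\rho))$ and lifetime at most $K_i+2$, so Proposition 2 gives their images.

Put $p=\sum_w|\beta_w|=1-|\alpha|$, which is positive. The shortcut from $\rho$ to $w$ has measure $(\sum_t\alpha^{*t})*\beta_w$. Its image is obtained from Lemma 6 and one multiplication.

Replacing the transitions of $\rho$ by its shortcuts merely skips parts of a run and multiplies their labels. It preserves absorption and all outcomes. It also skips no other root. Thus the law of the sequence of visits to the current roots is the same in $\mathcal C_i$ as in $\mathcal C_0$.

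*Cost of the loops.* The sets $W_\rho=\{v:h(v,\rho)>1/2\}$ are disjoint. In $\mathcal C_0$, some simple path from $\rho$ leaves $W_\rho$. From the first state outside, the first root differs from $\rho$ with probability at least $1/2$.

In $\mathcal C_i$, reaching another root before returning to $\rho$ requires leaving $D_\rho$. Hence $p\ge\frac12\prod_{v\in W_\rho}p_v$. The sum of $\log(1/p)$ over all roots is at most $N+n$.

*Choice of roots.* Take a uniformly random subset $X\subseteq R_i$. The *score* of $\rho$ is the probability that, after taking a shortcut from $\rho$, the first root lies outside $X$. One further call to Lemma 1 approximates all scores within $\gamma/8$.

Select the roots in $X$ whose estimate is at least $3\gamma/8$. Each has score at least $\gamma/4$, and all roots in $X$ with score at least $\gamma/2$ are selected.

Condition on $\rho\in X$, and complement $X$ on $R_i\setminus\{\rho\}$. By (7), the scores before and after sum to at least $\gamma$. So each root of $R_i$ is selected with probability at least $1/4$. With probability at least $1/7$, at least $|R_i|/8$ roots are selected, and we repeat until this happens.

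We install the shortcuts of the selected roots and remove them from $R_i$. This defines $\mathcal C_{i+1}$ and $R_{i+1}$. After at most $6\ell$ rounds, only $\bot$ is a root. The bound on the scores allows us to take
$$K_{i+1}=K_i+(4/\gamma)(1+K_i).$$
Therefore $\log K_i=O(\ell\log\ell)$, and all chains passed to Proposition 2 are fast.

*Number of transitions.* We claim that each transition $(u,w)$ of $\mathcal C_i$ has an *origin* $(v,w)$ in $\mathcal C_0$ with the following property. In $\mathcal C_i$, a run from $v$ visits $u$ no later than its first root with probability at least $1-3\ell\gamma i$.

Initially take $v=u$. The property persists for old transitions, because only transitions of roots change and the set of roots shrinks.

A new shortcut $(\rho,w)$ arises from a transition $(u,w)$ with $u\in D_\rho$. We give it the origin $(v,w)$ of that transition. By (7) and the strong Markov property,
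$$h(v,\rho)\ge1-3\ell\gamma(i+1)>1/2.$$
This proves the claim. It also shows that $v$ determines $\rho$ in this round. Each original transition is therefore the origin of at most one new shortcut per round, and every $\mathcal C_i$ has $O(N\log N)$ transitions.

*The final chain.* Its transition matrix $P$ on $V$ is fast, with lifetime at most $K$. By approximately solving $g=\mathbf1+gP$, we find a positive vector with $g\ge gP+\frac12\mathbf1$ and $g\le2nK$.

Reverse the chain, giving the transition from $v$ to $u$ the measure $(g(u)/g(v))\,\omega_{uv}^\top$, where labels are transposed. The row sums are at most $1-1/(4nK)$, so the reversed chain is fast. With sources $g(u)\,\omega_{u\bot}^\top$, its path measure at $v$ is $g(v)\,o_v^\top$. One call to Proposition 2 gives all outcomes.

*Precision.* Each round, and the final call, multiplies the relative error by $2^{O(d^2+\log^2N)}$. The choice of $\delta_0$ covers all rounds and the additive estimates above.

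Each round also multiplies the weight bound $E$ by at most $(N2^{d^2})^{O(1)}$, by the simple-path bounds already used. So $\log E$ increases by $O((d^2+\log N)\log N)$ in total. Every new image is a product of a constant number of short scalars and outputs of Proposition 2, so digit counts do not accumulate. Each round takes expected time $O^*(N)$. ∎

## D Supplementary Material for Section 7

**Proof of Lemma 7.** Let $\omega,\omega'$ have equal means, and put $z=\operatorname{val}_{\omega'}$. By unambiguity, $z=\bar Mz$, where $\bar M$ is their common mean of $M^0+M^1$.

Fix $p$ with $z(p)>0$. Starting from $p_0=p$, choose a profile $\pi_i$, a bit $b_i$ and a state $p_i$ with probability
$$\omega(\pi_i)\,M_{\pi_i}^{b_i}(p_{i-1},p_i)\,\frac{z(p_i)}{z(p_{i-1})}.$$
The law of the sequence $(b_i,p_i)$ depends only on the mean of $\omega$.

With $\omega'$ in place of $\omega$, this process describes a random sequence and its unique accepting run, conditioned on acceptance. This is checked directly on cylinders. Hence, for both distributions, $b_i=1$ infinitely often almost surely. The generated sequence of profiles is therefore almost surely accepted from $p$.

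The process gives a cylinder $\pi_1\dots\pi_t$ the probability
$$\prod_i\omega(\pi_i)\cdot\frac{(M_{\pi_1}\cdots M_{\pi_t}z)(p)}{z(p)},$$
where $M_\pi=M_\pi^0+M_\pi^1$. The numerator is an acceptance probability, so it is at most $1$. The law of the generated profiles is thus bounded by $\omega^{\mathbb N}/z(p)$, on cylinders and hence on all measurable sets.

Applying this to the accepted sequences gives $z(p)\le\operatorname{val}_\omega(p)$. Symmetry completes the proof. ∎

**Proof of Proposition 3.** Fix a BSCC $C$, let $N_C$ be its size, and omit the subscript $C$ elsewhere.

*Computing $z$.* Extending a word by one letter acts linearly on profiles. As in [18, 12], we propagate linearly independent profiles from $s_C$ along transitions, stopping on return to $s_C$. Each state stores at most $2q^2+1$ profiles, all with 0/1 entries. This finds $\Omega^0$ with $q^{O(1)}$ operations per transition.

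Consider the automaton over $\Omega^0$ with states $Q\times\{0,1\}$ that moves from $(p,b)$ to $(p',b')$ on $\pi$ if $M_\pi^{b'}(p,p')=1$. Its accepting states are those with bit $1$. It is unambiguous from every state, so [3] computes $z$ exactly in time $q^{O(1)}$.

*Convergence.* Let $\omega$ be the law of the profile of a first-return loop. Let $\bar M$ be its mean transition matrix, and put $v=\operatorname{val}_\omega$. Thus $v(p)$ is the acceptance probability from $s_C$ and $p$.

The mean of $\omega$ is a linear combination of $\Omega^0$ with coefficients $c$. These sum to one, because profiles have first coordinate $1$. For small $t>0$,
$$\omega'=\operatorname{unif}(\Omega^0)+t(\omega-c)$$
is a distribution with support $\Omega$ and the same mean as $\operatorname{unif}(\Omega^0)$. Lemma 7 gives $z=\operatorname{val}_{\omega'}$.

Let $a$ be row $p$ of $M_w$, for any $p$ and any finite word $w$. Take a deterministic Rabin automaton for the sequences over $\Omega$ that are accepted from $p$ after $w$. Its sets of states with acceptance probability $0$ and $1$ are the same under $\omega$ and $\omega'$, since the supports agree. Both sets are closed under transitions, and their union is reached almost surely. Therefore
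$$a\bar M^tz\longrightarrow av,\qquad\text{with equality for all }t\text{ if }av\in\{0,1\}.\tag{8}$$

*Choice of $\lambda$.* Put $f(\lambda)=\sum_{t\ge0}\lambda(1-\lambda)^t\bar M^tz$. By (8), $f(\lambda)\to v$ as $\lambda\to0$.

The vector $f(\lambda)$ is the $s_C$-part of the unique solution of the product equations of the modified chain on $C\times Q$. We clear denominators row by row and apply Cramer's rule. This gives $f(\lambda)(p)=g_p(\lambda)/g(\lambda)$, where $g$ and all $g_p$ are integer polynomials. The sum of the absolute values of their coefficients is bounded by the product of the corresponding row sums. It is therefore at most $2^b$, for a known $b=N_Cq^{O(1)}$.

Since $f$ is bounded, we may cancel a common power of $\lambda$ so that $g(0)\ne0$. Then $v(p)=g_p(0)/g(0)$. It follows that $av$ is $0$, is $1$, or lies in $[2^{-b},1-2^{-b}]$. For $\lambda\le2^{-b-1}$, we also have $|g(\lambda)|\ge1/2$, and hence
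$$|f(\lambda)(p)-v(p)|\le4\cdot4^b\lambda.$$

Let $\lambda$ be the largest power of two not exceeding $\varepsilon2^{-3b}/(8q)$. Then $|af(\lambda)-av|\le(\varepsilon/2)2^{-b}$. Together with the equality case of (8), this gives
$$af(\lambda)\approx_\varepsilon av,\qquad1-af(\lambda)\approx_\varepsilon1-av.$$

Almost every run from $s$ reaches one of the states $s_C$. We average the last relations over the word $w$ read before the first such visit, with $a$ the row $\bar p$ of $M_w$. This proves both approximations. The bound on the $\lambda_C$ follows because the BSCCs are disjoint. ∎

**Proof of Theorem 1.** Apply Proposition 3 with $\varepsilon/3$. The resulting labelled chain is absorbing. It satisfies the size conditions of Theorem 2 with $d=q+2$ and $N'=N(q+\log(1/\varepsilon))^{O(1)}$.

For a fixed $h$, the sequences over $\Omega_C^0$ with acceptance vector $h$ are recognized by a product of deterministic automata with $2^{q^{O(1)}}$ states. If their probability is positive, a simple path to a suitable BSCC shows that it is at least $2^{-2^{q^{O(1)}}}$. We may thus take $\log E=q^{O(1)}+O(\log N')$.

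Every transition mean is a rational multiple of an integer matrix of bit size $q^{O(1)}$. Rounding that scalar gives the required short images.

Theorem 2 now returns an $\varepsilon/3$-image $X_s$ of every outcome. Its entry in row $\bar p$ of the last column is $\approx_{\varepsilon/3}t_s$. Subtracting this entry exactly from the top-left entry gives a number $\approx_{\varepsilon/3}1-t_s$. We round both to floating point with relative error $\varepsilon/3$.

Randomness is used only in Lemma 1 and in the choice of roots. In both places the result is checked before use, so the output is always correct. The expected time is $N^{1+o(1)}(q+\log(1/\varepsilon))^{O(1)}$. ∎
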